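\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PC}{\mathrm{PC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}

\title{How Far Can a Few Bits per Token Reach?\\
\large A Square Law for Depth and Cache in Pointer Chasing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With an uncompressed key--value (KV) cache, a Transformer follows $k$ pointers among $n$ tokens in depth $O(\log k)$. We ask what depth is needed when quantization, eviction and coding reduce the cache to $o(\log n)$ bits per token. The answer is $\sqrt k$.

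\emph{(1) Square-law lower bound.} For $r^2<k\le n^{1/100}$, a randomized two-party protocol that follows $k$ pointers in $r$ rounds must send $\Omega((1-r^2/k)\,n\log n)$ bits. The same bound holds for the total cache of an $r$-layer Transformer of any width and precision. An $\Omega(n\log n)$ bound for pointer chasing was known only for $r\le2$, and the general case was left open by \citet{Zhang2026}.

\emph{(2) Matching upper bound.} Refining a protocol of Zhang, we show that depth $\lceil(1+\gamma)\sqrt k\rceil$ suffices with $O(\gamma^{-1}\log(k\log n))$ bits per token, summed over all layers. One softmax head of constant dimension achieves depth $O(\sqrt{k\log k})$ with $O(\log(k\log n))$ bits per token.

\emph{(3) Sharp transition.} For fixed $L$, a cache of $o(n\log n)$ bits lets $L$ layers follow exactly $L^2$ pointers. For growing $k$, the optimal depth is $(1+o(1))\sqrt k$ at every budget between $\omega(\log(k\log n))$ and $o(\log n)$ bits per token.
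\end{abstract}

\section{Introduction}

A KV cache can be made smaller by keeping fewer tokens \citep{H2O} or by keeping fewer bits of each token \citep{KIVI}. \citet{Wang2026} proposed $k$-hop pointer chasing as a test of what such compression costs in depth. That paper treats eviction under a locality-respecting controller. Its open problems include handling soft compression, and replacing its counting arguments, which stop being informative once a layer can carry $\log n$ bits, by unconditional communication bounds.

Counting bits instead of tokens changes the problem. A cache with $o(\log n)$ bits per token cannot hold most of the pointers, but it can say something about every one of them. This leads to our question: \emph{how many hops can $L$ layers make with partial information about all the pointers?}

We show that they can make $L^2$ hops and no more. The first $t$ layers can color the tokens so that each stretch of $2t+1$ consecutive pointers lies in a small recognizable class. The next layer stores one class in full and crosses one stretch. This gives $1+3+\dots+(2L-1)=L^2$ hops. Our main theorem says that no other use of the cache does better.

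\paragraph{Contributions.}
\begin{enumerate}[itemsep=2pt,topsep=2pt]
\item \textbf{Square-law lower bound (Theorems~\ref{thm:cc} and~\ref{thm:lower}):} an $\Omega((1-r^2/k)\,n\log n)$ bound for $r$ rounds or layers, with an absolute constant. For the parity of the answer, the threshold is $r^2+r$ in place of $r^2$.
\item \textbf{Matching upper bound (Theorem~\ref{thm:upper}):} constructions whose cache grows only logarithmically with $k$, including one of constant width. We also obtain depth $O(\sqrt k)$ when the pointers do not form a permutation.
\item \textbf{Sharp transition (Corollary~\ref{cor:sharp}):} the optimal depth, with its leading constant, and the optimal cache below that depth, up to a constant factor.
\end{enumerate}

\paragraph{Relation to prior work.}
The classical randomized bounds for pointer chasing concern $k-1$ rounds and have order $n/k$ in our range of $k$ \citep{NW1993,Yehu2020,Mao2025}. \citet{RRV2026} proved an $\Omega(n\log n)$ bound for finding the parity of the seventh pointer in two rounds.

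The closest work is \citet{Zhang2026}, and the coloring idea above is due to him. He gives an $O(\sqrt k)$-round protocol with $O(nk\log\log n)$ bits for $k$ permutations of $[n]$. He notes that beyond two rounds no $\Omega(n\log n)$ bound is known for any variant of pointer chasing, even with far fewer than $\sqrt k$ rounds. The first case he leaves undecided is the parity of the thirteenth pointer in three rounds. Theorem~\ref{thm:cc} settles this case, since $13=3^2+3+1$, and locates the threshold for every fixed number of rounds.

\section{Setup}

\begin{definition}[Pointer chasing]
In $\PC_{n,k}$ the input is a permutation $\pi$ of $[n]$. Put $z_0=1$ and $z_{i+1}=\pi(z_i)$. The required output is $z_k$. Token $i\in[n]$ initially holds $(i,\pi(i))$. An additional token $0$ holds no input and produces the output.
\end{definition}

\begin{definition}[Coded-cache Transformer]\label{def:model}
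Each token carries a private state. In each of $L$ layers, every token computes from its state a finite, possibly empty, list of \emph{entries} (head, key, value). The multiset of all entries is the layer's \emph{cache}. Every token then attends to the cache, with queries computed from its own state, and updates its state by an arbitrary MLP.

Each layer has a prefix-free code for its cache, which may depend on the earlier caches. The \emph{size} of the layer is the length of the codeword plus the number of entries. The weights and position embeddings may be random, independently of $\pi$. The Transformer \emph{solves $\PC_{n,k}$ with cache $C$} if, for every $\pi$, with probability at least $2/3$ it outputs $z_k$ and the sizes of its layers sum to at most $C$.
\end{definition}

Any tokenwise quantizer fits this definition, and an evicted token is one that writes no entry. Positions, when used, are part of the entries. Width and internal precision are unrestricted.

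\begin{definition}[Two-party version]\label{def:cc}
Let $N=\lfloor n/2\rfloor$, $B=\{1,\dots,N\}$, $A=\{N+1,\dots,2N\}$ and $V=A\cup B$. Alice holds a uniformly random bijection $A\to B$, and Bob holds an independent one $B\to A$. Together these form $\pi$, with $\pi(n)=n$ if $n$ is odd. An \emph{$r$-round protocol} has $r$ alternating messages, the first from Alice. The receiver of the last message gives the output. Public randomness is allowed, and the cost is the maximum total number of bits sent.
\end{definition}

Throughout, $n$ exceeds an absolute constant, $r,L\ge1$, and $2\le k\le n^{1/100}$. Implied constants are absolute unless stated otherwise.

\section{Main Results}

\subsection{Square-law lower bound}

\begin{theorem}[Communication lower bound]\label{thm:cc}
Consider an $r$-round protocol of cost $C$ on the random input of Definition~\ref{def:cc}.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
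\item If $k>r^2$, it outputs $z_k$ with probability at most
\[
O\!\left(\frac{k}{k-r^2}\cdot\frac{C}{n\log n}+n^{-1/100}\right).
\]
\item If $k>r^2+r$, it outputs the parity of $z_k$ with probability at most
\[
\frac12+O\!\left(\frac{r^2C}{n\log n}+n^{-1/100}\right).
\]
\end{enumerate}
\end{theorem}

These inputs are special cases of pointer chasing with $k$ separate permutations of $[N]$, and of pointer chasing with arbitrary maps. The resulting worst-case lower bounds therefore hold for those variants too.

\begin{theorem}[Cache lower bound]\label{thm:lower}
If an $L$-layer coded-cache Transformer solves $\PC_{n,k}$ with cache $C$, and $L^2<k$, then
\[
C=\Omega\bigl((1-L^2/k)\,n\log n\bigr).
\]
\end{theorem}

\begin{remark}[Other compression methods]
The reduction needs only that two halves of the context can simulate a layer by one simultaneous exchange of messages. So the bound also covers global selection of the $s$ best-scoring entries, where each half sends its own $s$ best with their scores. It also covers merging or linear attention by fixed-point summation, where each half sends its partial sums. In these cases $C$ counts the bits so exchanged.
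\end{remark}

\subsection{Matching upper bound}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $\lambda=\log(k\log n)$. There are single-head coded-cache Transformers, with softmax attention and $O(\log n)$-bit precision, that solve $\PC_{n,k}$ with:
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item any depth $L$ with $\sqrt k\le L\le k$, polynomial width, and cache
$O\bigl(\min\{L,\ L^2/(L^2-k)\}\cdot n\lambda\bigr)$;
\item depth $O(\sqrt{k\log k})$, constant width, and cache $O(n\lambda)$;
\item depth $O(\sqrt k)$, polynomial width, and cache $O(\sqrt k\,n\lambda)$, even if $\pi:[n]\to[n]$ is an arbitrary map.
\end{enumerate}
\end{theorem}

\subsection{The transition at depth $\sqrt k$}

\begin{corollary}[Sharp transition]\label{cor:sharp}
For coded-cache Transformers solving $\PC_{n,k}$:
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item For fixed $k$, the least depth that allows cache $o(n\log n)$ is exactly $\lceil\sqrt k\rceil$.
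\item If $k\to\infty$, $C=\omega(n\lambda)$ and $C=o(n\log n)$, the least depth is $(1+o(1))\sqrt k$.
\item For fixed $\gamma>0$ and $L\le(1-\gamma)\sqrt k$, the least cache is $\Theta_\gamma(n\log n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
All lower bounds follow from Theorem~\ref{thm:lower}. For the upper bounds use Theorem~\ref{thm:upper}(a), with $L=\lceil\sqrt k\rceil$ in (a), and with $L=\lceil(1+\gamma)\sqrt k\rceil$ and $\gamma\to0$ slowly in (b). For (c), one wide layer can store and read all of $\pi$; see Section~\ref{sec:upper}.
\end{proof}

\begin{remark}[Locality-respecting eviction]\label{rmk:evict}
The controller of \citet{Wang2026} selects $s$ tokens per layer using only the states of token $0$ and of tokens selected before. Two players can simulate it by announcing $\pi$ on each selected set, at cost $O(Ls\log n)$. Hence the windowed-doubling upper bound stated there cannot hold for these controllers. At $s=k=\lfloor n^{1/100}\rfloor$ it would give depth $O(\log k)$, contrary to Theorem~\ref{thm:cc}(a).
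\end{remark}

\section{Proofs}

Sections~\ref{sec:refine}--\ref{sec:finish} prove the lower bounds in four steps. We first add announcements to the protocol so that every pointer is either public or spread over many values. Next we show that the pointer chain then looks like a Markov chain to the player who is listening. Third, after $t$ rounds this chain forgets its starting point within $2t+1$ suitable steps. Finally, we bound the extra distance gained from public pointers.

Fix a protocol with $r^2<k$. By averaging we may take it to be deterministic. Set
\[
K=\lceil n^{1/100}\rceil,\quad \xi=K^{-2},\quad \Lambda=K^3,\quad J=K^7,\quad q=K^{15},\quad M=q\Lambda=K^{18},\quad \eta=K^{-24}.
\]
Thus $r^2<k\le K$ and $N=\Theta(K^{100})$. Entropies are in nats. Let $V_t=A$ for odd $t$ and $V_t=B$ for even $t$. The owner of $V_t$ is the \emph{speaker} of round $t$, and the other player is the \emph{listener}. We include a round $0$ in which Bob says nothing.

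\subsection{Refining the protocol}\label{sec:refine}

At any moment, the inputs consistent with the transcript form a product set. Given the transcript, the two inputs are independent and uniform on its factors. Write $\cX$ for the speaker's current factor and $f\in\cX$ for the speaker's input.

We maintain a public set $F\subseteq V$ of \emph{fixed} vertices, initially empty, whose pointers are determined by the transcript. The other vertices are \emph{free}. The edges $(x,\pi(x))$ with $x\in F$ partition $V$ into cycles and maximal paths, possibly of length zero. We call the latter \emph{fixed paths}. Each ends at a free vertex.

After sending the original message of round $t\ge1$, the speaker applies the following rules until none applies. Ties are broken in a public order.
\begin{enumerate}[label=(R\arabic*),itemsep=2pt]
\item If $\Pr_{f\in\cX}[f(x)=y]>K/N$ for a free $x\in V_t$ and some $y$, announce whether $f(x)=y$. If so, fix $x$.
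\item If a function $h$ on $\cX$ with at most $N^M$ values has $\sum_{x\in V_t}I(f(x);h(f))>\eta^2N$, announce $h(f)$.
\item If a fixed path of odd length ends at $x\in V_t$, announce $f(x)$ and fix $x$.
\end{enumerate}
Each application shrinks $\cX$ or enlarges $F$, so the process terminates. It adds no rounds.

Let $\Pi_t$ and $F_t$ be the refined transcript and the fixed set after round $t$. The \emph{listener's view} $\cL_t$ consists of $\Pi_t$ and the listener's input. Since the listener speaks next,
\begin{equation}\label{eq:known}
\text{$\Pi_t$ is determined by $\cL_t$, and also by $\cL_{t-1}$.}
\end{equation}
By (R3), after round $t$ two successive free vertices along an orbit of $\pi$ cannot both lie in $V_t$.

\begin{lemma}[Few vertices are fixed]\label{lem:fixed}
$\E|F_r|=O(C/\log n+K^{67})$.
\end{lemma}

\begin{proof}
The sum over $x\in V$ of the entropy of $\pi(x)$ given the current transcript starts at $2N\ln N$. In expectation it never increases, and each use of (R2) lowers it by more than $\eta^2N$. So (R2) is used at most $2\ln N/\eta^2$ times in expectation.

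Fixing a vertex either closes a fixed path into a cycle, or joins paths of lengths $a$ and $b$ into one of length $a+b+1$. This raises the number of odd paths by at most one. Under (R3), where $a$ is odd, it lowers that number by one. Hence at all times at least half of $F$ was fixed by (R1).

Let $\Psi$ be the sum over both players of $\ln(u!/|\cX|)$, where $\cX$ is the player's factor and $u$ is the number of free vertices on that player's side. Then $\Psi\ge0$ always, and $\Psi=0$ initially. Stop when $|F|\ge N/2$ or the protocol ends. Before stopping, the expected change in $\Psi$ is:
\begin{itemize}[itemsep=1pt]
\item at most $\ln2$ for a bit of the original protocol;
\item at most $M\ln N$ for (R2);
\item $H(f(x))-\ln u\le0$ for (R3);
\item $H(p)-p\ln u\le p\ln\frac{e}{pu}\le-p\ln\frac K{2e}$ for (R1), where $p>K/N$ is the probability that $x$ gets fixed.
\end{itemize}
So the expected number of vertices fixed by (R1) up to the stop is at most
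\[
\frac{C\ln2+2M(\ln N)^2/\eta^2}{\ln(K/2e)}=O(C/\log n+K^{67}).
\]
At the stop, $|F|\ge\min\{|F_r|,N/2\}\ge|F_r|/4$. The lemma follows.
\end{proof}

\subsection{The listener sees a Markov chain}

Define the doubly stochastic matrix
\[
Q_t(x,y)=\Pr[\pi(x)=y\mid\cL_t]\qquad(x,y\in V).
\]
Let $P_t$ be $Q_t$ with all rows outside $V_t\setminus F_t$ set to zero. Then $P_t$ is determined by $\Pi_t$ alone. Its entries are at most $K/N$, by (R1) for $t\ge1$ and by uniformity for $t=0$.

For a stochastic matrix $Q$, a \emph{$Q$-walk} is a $\Lambda$-step trajectory of the Markov chain $Q$. We identify $\pi$ with its permutation matrix, so a $\pi$-walk follows the true pointers. A \emph{subprobability vector} is a nonnegative row vector on $V$ with sum at most $1$. It is \emph{spread} if its entries are at most $K/N$. For such a vector $\mu$ and a function $\phi$ on walks, write
\[
\langle\mu,\phi\rangle_Q=\sum_x\mu(x)\,\E[\phi(\text{$Q$-walk from $x$})].
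\]

\begin{lemma}[Markov approximation]\label{lem:markov}
Let $0\le t\le r$.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item For any starting vertex chosen independently of $\pi$, the expected total variation distance between the law of the $\pi$-walk given $\cL_t$ and the law of the $Q_t$-walk is at most $K^{-4}$.
\item Let $\Phi$ be a family, determined by $\cL_t$, of at most $\exp(K^8)$ pairs $(\mu,\phi)$ with $\mu$ spread and $0\le\phi\le1$. Then
\[
\E\max_{(\mu,\phi)\in\Phi}\bigl|\langle\mu,\phi\rangle_\pi-\langle\mu,\phi\rangle_{Q_t}\bigr|\le\xi .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Explore $q$ $\pi$-walks one after another. Their starts are independent of $\pi$ and of each other, and all but possibly the first are uniform in $V$. List the explored edges in order as $(x_i,\pi(x_i))$ for $1\le i\le M$.

Let $d_{t,j}(x)$ be the total variation distance between two laws of $\pi(x)$: given $\Pi_t$, and given $\Pi_t$ and the first $j-1$ explored edges. The second conditioning restricts each player's factor to the inputs containing the explored edges on that player's side. In particular the two inputs stay independent. Also $d_{t,j}(x)=d_{t-1,j}(x)$ for $x\notin V_t$, because the listener's factor does not change in round $t$. Put
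\[
\Delta_t=\E\sum_{i:\,x_i\in V_t}d_{t,i}(x_i).
\]
By coupling one edge at a time, the $q$ explored walks given $\cL_t$ are within expected distance $\Delta_t$ of $q$ independent $Q_t$-walks. We show $\Delta_t\le K^{-4}$.

\emph{Round $0$.} Some vertex repeats among the $x_i$ with probability at most $2M^2/N$. Otherwise every term is at most $M/N$. Hence $\Delta_0\le3M^3/N$.

\emph{Round $t\ge1$.} Given $\cL_t$ and the starts, the first $j-1$ explored edges are a function of the speaker's input with at most $N^M$ values. Rule (R2) no longer applies, so Pinsker's inequality and Cauchy--Schwarz give
\begin{equation}\label{eq:stable}
\E\sum_{x\in V_t}d_{t,j}(x)\le\eta N\qquad\text{for every $j$.}
\end{equation}
Below, ``free'' refers to $F_t$. Fixed vertices contribute zero to $\Delta_t$. The indices $i$ with $x_i\in V_t$ free are of two kinds.

\textbf{Case 1: $x_i$ is the first free vertex on its walk.} Let the walk begin at index $j$. Fixed edges carry no information, so $d_{t,i}(x_i)=d_{t,j}(x_i)$. On the first walk this is zero. On a later walk the start is uniform and independent of $(\Pi_t,d_{t,j})$, and at most $\Lambda$ starts lead to any given $x_i$. By \eqref{eq:stable}, these indices contribute at most $q\Lambda\eta=M\eta$ in total.

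\textbf{Case 2: the walk has an earlier free vertex.} Let $x_j$ be the last one before $x_i$. By (R3), $x_j\notin V_t$. The edges with indices $j,\dots,i-1$ are fixed or belong to the listener, so again $d_{t,i}(x_i)=d_{t,j}(x_i)$. Moreover $x_i=e(\pi(x_j))$, where $e$ is the injective map from the first vertex of a fixed path to its last.

Charge $i$ to $j$; no index is charged twice. Condition on $\Pi_t$, the first $j-1$ edges and $x_j$, where $x_j\notin V_t$ is free. The law of $\pi(x_j)$ is then within $d_{t-1,j}(x_j)$ of the row $P_{t-1}(x_j,\cdot)$. This row is spread and is supported on first vertices of fixed paths. So the expected charge to $j$ is at most
\[
d_{t-1,j}(x_j)+\frac KN\sum_{x\in V_t}d_{t,j}(x).
\]
By \eqref{eq:stable}, this case contributes at most $\Delta_{t-1}+MK\eta$.

Altogether $\Delta_t\le3M^3/N+2rMK\eta\le K^{-4}$. Looking only at the first walk proves (a).

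For (b), take all starts uniform. Replace $(\mu,\phi)$ by the $[0,1]$-valued function $(N/K)\,\mu(\text{start})\,\phi$. Its mean on a uniformly started $Q$-walk is $\langle\mu,\phi\rangle_Q/(2K)$. The $q$ $\pi$-walks are i.i.d.\ given $\pi$, and the $q$ $Q_t$-walks are i.i.d.\ given $\cL_t$. In either case, Hoeffding's lemma bounds the expected maximum deviation of the empirical means by $\sqrt{\ln(2|\Phi|)/(2q)}\le K^{-7/2}$. The two samples can be coupled to agree except with probability $K^{-4}$. So the expectation in (b) is at most $2K(2K^{-7/2}+K^{-4})\le\xi$.
\end{proof}

\subsection{Mixing in $2t+1$ moves}

We read walks using two kinds of \emph{moves}. The move $S_t$ advances to the first vertex of $V_t\setminus F_t$, possibly in zero steps. If there is none within $K$ steps, the run is \emph{killed}. The move $T_t$ is $S_t$ followed by one more step.

A \emph{word} $X$ is a sequence of moves, executed from left to right. Let $X[Q](x,y)$ be the probability that the chain $Q$ started at $x$ completes $X$ at $y$. These matrices are substochastic, and
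\[
(XY)[Q]=X[Q]\,Y[Q],\qquad T_t[Q_t]=S_t[Q_t]\,P_t .
\]
Every word to which we apply Lemma~\ref{lem:markov} has at most $K$ moves. It therefore fits within $\Lambda$ steps, even when followed by $K$ further steps.

Define
\[
D_t=T_tT_{t-1}\cdots T_0,\qquad U_t=T_1T_2\cdots T_t,\qquad W_t=D_tU_t ,
\]
where $U_0$ is empty. Let $\upsilon$ be the uniform distribution on $A$, and let $\one$ be the all-ones column vector. The matrix
\[
\Gamma_t[Q]=W_t[Q]-\bigl(D_t[Q]\one\bigr)\bigl(\upsilon\,U_t[Q]\bigr)
\]
measures the effect of restarting the chain from $\upsilon$ in the middle of $W_t$. It satisfies
\begin{equation}\label{eq:rec}
\Gamma_t[Q]=T_t[Q]\,\Gamma_{t-1}[Q]\,T_t[Q].
\end{equation}
Write $\|\Gamma\|=\max|\mu\Gamma b|$, over subprobability vectors $\mu$ and columns $b\in[0,1]^V$. Let $\chi(x)=(-1)^x$.

\begin{lemma}[Mixing]\label{lem:mix}
For $0\le t\le r$ and any fixed $0\le j\le K$,
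\[
\E\|\Gamma_t[Q_t]\|\le10t\xi,\qquad \E\bigl\|D_t[Q_t]\,Q_t^{\,j}\chi\bigr\|_\infty\le5t\xi+1/N .
\]
\end{lemma}

\begin{proof}
We have $T_0[Q_0]=\one\upsilon$, and $\upsilon Q_0^{\,j}$ is uniform on $A$ or on $B$. This proves both claims for $t=0$. Let $t\ge1$.

\textbf{Step 1: a small public net.} For $u,v\in(V\cup\{\bot\})^J$ define
\[
\mu_u=\frac1J\sum_{i=1}^JP_t(u_i,\cdot),\qquad
b_v=\min\Bigl\{1,\ \frac{2N}J\sum_{i=1}^JP_t(\cdot,v_i)\Bigr\},
\]
where terms containing $\bot$ are zero. These vectors are determined by $\Pi_t$, and each $\mu_u$ is spread. We claim that for every subprobability vector $\nu$ and every $b\in[0,1]^V$ there are $u,v$ with
\begin{equation}\label{eq:net}
\|\nu P_t-\mu_u\|_1\le\xi,\qquad\|P_tb-b_v\|_\infty\le\xi .
\end{equation}
Sample independently $u_i=x$ with probability $\nu(x)$ and $v_i=y$ with probability $b(y)/(2N)$, putting the remaining mass on $\bot$. Each coordinate of $2N\mu_u$, and of $b_v$ before truncation, is an average of $J$ independent terms in $[0,2K]$. Its mean is the corresponding coordinate of $2N\nu P_t$ or $P_tb$. It deviates by more than $\xi$ with probability at most $2\exp(-J\xi^2/(2K^2))=2e^{-K/2}$. A union bound over $4N$ coordinates proves \eqref{eq:net}, since truncation at $1$ only reduces the error.

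\textbf{Step 2: remove the outer moves.} By \eqref{eq:rec},
\[
\mu\,\Gamma_t[Q_t]\,b=\bigl(\mu S_t[Q_t]P_t\bigr)\,\Gamma_{t-1}[Q_t]\,S_t[Q_t]\,(P_tb).
\]
The matrix $\Gamma_{t-1}[Q]S_t[Q]$ is a difference of two substochastic matrices. Hence \eqref{eq:net} gives
\[
\|\Gamma_t[Q_t]\|\le4\xi+\max_{u,v}|G_{uv}(Q_t)|,
\qquad\text{where } G_{uv}(Q)=\mu_u\,\Gamma_{t-1}[Q]\,S_t[Q]\,b_v .
\]

\textbf{Step 3: change the observer.} Expanding,
\[
G_{uv}(Q)=\mu_u(W_{t-1}S_t)[Q]\,b_v-\bigl(\mu_uD_{t-1}[Q]\one\bigr)\bigl(\upsilon\,(U_{t-1}S_t)[Q]\,b_v\bigr).
\]
Each of these three scalars has the form $\langle\mu,\phi\rangle_Q\in[0,1]$, with $\mu$ spread, $0\le\phi\le1$, and $(\mu,\phi)$ determined by $\Pi_t$. There are at most $3(2N+1)^{2J}\le\exp(K^8)$ such pairs. By \eqref{eq:known}, Lemma~\ref{lem:markov}(b) applies to this family both at time $t$ and at time $t-1$. Therefore
\[
\E\max_{u,v}|G_{uv}(Q_t)-G_{uv}(\pi)|\le3\xi,\qquad
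\E\max_{u,v}|G_{uv}(\pi)-G_{uv}(Q_{t-1})|\le3\xi .
\]
Finally $|G_{uv}(Q_{t-1})|\le\|\Gamma_{t-1}[Q_{t-1}]\|$, because $S_t[Q_{t-1}]b_v\in[0,1]^V$. The first claim follows by induction.

For the second claim put $g_t[Q]=D_t[Q]Q^j\chi$, so that $g_t[Q]=T_t[Q]\,g_{t-1}[Q]$. Applying \eqref{eq:net} to each row of $S_t[Q_t]$ gives $\|g_t[Q_t]\|_\infty\le\xi+\max_u|\mu_ug_{t-1}[Q_t]|$. Each $\mu_ug_{t-1}[Q]$ is a difference of two scalars of the form used in Step~3. Replacing $Q_t$ by $\pi$, and then by $Q_{t-1}$, thus changes the maximum by at most $4\xi$ in expectation.
\end{proof}

\subsection{Accounting for public pointers}

Consider a word $W_0W_1\cdots W_{r-1}W'$, where $W'$ is a nonempty prefix of $W_r$. Call its factors \emph{blocks} $0,\dots,r$, and let $k_0$ be its number of moves. The move indices are
\[
0;\quad1,0,1;\quad2,1,0,1,2;\quad\dots
\]
and alternate in parity. So on a walk that starts in $B$, each move $T_t$ begins in $V_t$.

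A \emph{delay} is a visit to $V_t\cap F_t$ during $S_t$. A completed move takes one step, plus two for each of its delays. The next lemma says that the protocol cannot arrange many more delays on the true chain than a randomly started walk would meet.

\begin{lemma}[Few delays]\label{lem:delay}
Let $m\ge1$ be an integer with $k_1:=k_0+2(m-1)\le K$. The probability that the word has at least $m$ delays on the walk $z=(z_0,z_1,\dots)$ is at most
\[
\frac{8k_1\,\E|F_r|}{mN}+O(1/K).
\]
With fewer than $m$ delays, the word is completed within $k_1$ steps.
\end{lemma}

\begin{proof}
A killed move has $\lfloor K/2\rfloor+1\ge m$ delays, which gives the last assertion. Also, on any walk from $B$, each of the first $m$ delays occurs at a position at most $(k_0-1)+2(m-1)<k_1$.

For a walk from $B$, let $\phi_t=\min\{1,(\text{number of delays in block }t)/m\}$, with $\phi_t=0$ if block $t$ is not reached. Then $\phi_0=0$, and a walk with at least $m$ delays has $\sum_{t=0}^{r-1}\phi_{t+1}\ge1$.

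Let $Z$ be the $\pi$-walk from an independent uniform vertex of $B$. Let $X_t$ count the positions $i<k_1$ with $Z_i\in F_t$. Given $\pi$, each $Z_i$ is uniform on one side, so
\begin{equation}\label{eq:X}
\E[X_t\mid\pi]\le k_1|F_t|/N .
\end{equation}
Let $I_t$ indicate that a walk has fewer than $m$ delays in blocks $0,\dots,t-1$. We claim that
\begin{equation}\label{eq:sum}
\sum_{t=0}^{r-1}I_t(Z)\,\phi_{t+1}(Z)\le3X_r/m .
\end{equation}
If $Z$ has fewer than $m$ delays, $X_r$ counts all of them and the sum is at most $X_r/m$. Otherwise $X_r\ge m$. If the $m$-th delay lies in block $t^*$, then $I_t=0$ for $t>t^*$. The blocks before $t^*$ contribute less than $1$, and blocks $t^*$ and $t^*+1$ contribute at most $2$. This proves \eqref{eq:sum}.

\emph{Comparing $z$ with $Z$.} Fix $t<r$ and condition on $\cL_t$. By \eqref{eq:known}, this determines the moves of block $t+1$. Let $\psi(x)$ be the expectation of $\min\{1,\text{delays}/m\}$ when that block is run on the chain $Q_t$ from $x$, and put
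\[
\theta_t=\upsilon\,U_t[Q_t]\,\psi\in[0,1].
\]
Let $\varepsilon_t$ be the sum of $\|\Gamma_t[Q_t]\|$ and the two distances in Lemma~\ref{lem:markov}(a), for $z$ and for $Z$. Then $\E\varepsilon_t=O(r/K^2)$.

On a $Q_t$-walk from $z_0$, the mean of $\phi_{t+1}$ is $\mu W_t[Q_t]\psi$, where $\mu$ is the subprobability law of the vertex at which block $t$ begins. By the definition of $\Gamma_t$,
\begin{equation}\label{eq:z}
\E[\phi_{t+1}(z)\mid\cL_t]\le\theta_t+\varepsilon_t .
\end{equation}
On a $Q_t$-walk from a uniform vertex of $B$, the mean of $I_t\phi_{t+1}$ is $\mu'W_t[Q_t]\psi$, where $\mu'$ is the corresponding law restricted to $I_t=1$. Hence
\begin{equation}\label{eq:Z}
\E[I_t(Z)\phi_{t+1}(Z)\mid\cL_t]\ge a_t\theta_t-\varepsilon_t,\qquad a_t=\mu'D_t[Q_t]\one .
\end{equation}
Here $a_t$ is the probability, for this $Q_t$-walk, that $I_t=1$ and the prefix $D_t$ of block $t$ is completed.

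For $Z$ itself, that event holds whenever $X_t<m$, because all delays in blocks $0,\dots,t$ occur in $F_t$. Let $\mathcal G_t$ be the event $|F_t|\le mN/(2k_1)$. On $\mathcal G_t$, Markov's inequality and \eqref{eq:X} give $a_t\ge1/2-\varepsilon_t$. Combining this with \eqref{eq:z} and \eqref{eq:Z},
\[
\E[\one_{\mathcal G_t}\phi_{t+1}(z)]\le2\,\E[I_t(Z)\phi_{t+1}(Z)]+5\,\E\varepsilon_t .
\]
Since $\mathcal G_r\subseteq\mathcal G_t$, summing over $t$ and using \eqref{eq:sum} bounds the probability in the lemma by
\[
\Pr[\mathcal G_r\text{ fails}]+\frac{6\,\E X_r}m+O(r^2/K^2)\le\frac{(2+6)k_1\E|F_r|}{mN}+O(1/K).\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:cc} and~\ref{thm:lower}}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:cc}]
The output is determined by $\cL_r$.

(a) Take $W'=T_r$, so that $k_0=r^2+1$. Take $m=\lceil(k-r^2)/2\rceil$, so that $k_1\le k$. By Lemmas~\ref{lem:fixed} and~\ref{lem:delay}, the word is completed within $k$ steps except with probability
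\[
O\!\left(\frac k{k-r^2}\cdot\frac C{n\log n}+\frac1K\right).
\]
When it is so completed, $z_i\in V_r\setminus F_r$ for some $i<k$.

A $Q_r$-walk from $z_0$ is in $V_r\setminus F_r$ at step $i$ and at $y$ at step $k$ with probability $(Q_r^{\,i}P_rQ_r^{\,k-i-1})(z_0,y)$. This is at most $K/N$, because the entries of $P_r$ are, and $Q_r$ is doubly stochastic. By Lemma~\ref{lem:markov}(a), the probability that such an $i$ exists and the output is correct is at most $kK/N+K^{-4}=O(1/K)$.

(b) Take $W'=D_r$ and $m=1$, so that $k_0=k_1=r^2+r+1$. Put $j=k-k_0$. The probability $\delta$ of any delay is $O(r^2C/(n\log n)+1/K)$.

Let $Y$ be the value of $\chi$ at the vertex $j$ steps after the word is completed, and let $Y=0$ if the run is killed. Without delays, $Y=\chi(z_k)$. On a $Q_r$-walk the mean of $Y$ is $\mu D_r[Q_r]Q_r^{\,j}\chi$ for a subprobability vector $\mu$. Lemmas~\ref{lem:markov}(a) and~\ref{lem:mix} give
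\[
\E\bigl|\E[\chi(z_k)\mid\cL_r]\bigr|\le2\delta+2K^{-4}+5r\xi+1/N .
\]
The success probability exceeds $1/2$ by at most half of this quantity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Treat the weights as public randomness. Bob simulates the tokens in $B$, and Alice simulates the rest. A player who knows the earlier caches can compute his or her own entries in layer $\ell$. To describe them, the player picks a cache of least size that contains them, and sends its codeword and one selection bit per entry. The true cache is a candidate, so this costs at most the size of layer $\ell$.

Call Alice's and Bob's descriptions $\alpha_\ell$ and $\beta_\ell$. They can be sent in the order
\[
\alpha_1;\quad(\beta_1,\beta_2);\quad(\alpha_2,\alpha_3);\quad\dots
\]
The receiver of the $L$-th message knows all $L$ caches. This determines the output, since token $0$ holds no input. Aborting after $2C$ bits gives an $L$-round protocol with success probability at least $2/3$. Now apply Theorem~\ref{thm:cc}(a).
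\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

\emph{Entries and their cost.} We use a constant number of types of entries. An entry consists of a vertex and a payload, and within one layer and type the vertices are distinct. A \emph{long} entry has an $O(\log n)$-bit payload and costs $O(\log n)$ bits. A \emph{short} entry has an $O(\lambda)$-bit payload. We code $a$ short entries by giving $a$, the set of vertices, and the payloads in vertex order. This takes $O(\log n+a\lambda+a\ln(n/a))$ bits. Since $a\ln(n/a)\le a\ln L+n/L$ and $L=O(k)$, short entries cost $O(\lambda)$ bits each, plus $O(n)$ bits over all layers.

\emph{Reading the cache.} A wide head can read a whole layer. Use zero keys, and give each pair (type, vertex) its own value coordinate, holding the payload as a positive integer. Token $0$ writes a $1$ in a spare coordinate, which reveals the softmax normalization. In parts (a) and (c), every token reads and remembers all caches in this way, so their contents are public.

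A head of constant dimension can look up one vertex. Place the keys at equally spaced points of the unit circle, scale the queries by $n^3$, and include the key in the value. If the requested entry exists, it receives all but $e^{-\Omega(n)}$ of the weight. If it does not, the returned key has inner product $1-\Omega(n^{-2})$ with the requested one, which the MLP detects. Both kinds of head need only $O(\log n)$ bits of precision.

\emph{Colors.} In parts (a) and (b), let $R=2\lceil50k^2\log_2n\rceil$ and let $h$ be a coloring of $[n]$ with $R$ colors and classes of size at most $\lceil n/R\rceil$.

\subsubsection*{Following $L^2$ pointers}

This construction adapts the idea of \citet{Zhang2026}. In layer $t$, each token $x$ writes a short \emph{backward} entry $(x,h(\pi^t(x)))$ and a short \emph{forward} entry $(\pi(x),h(\pi^{1-t}(x)))$. For $t>1$ it copies these colors from the previous layer's backward entry at $\pi(x)$ and forward entry at $x$. After $t$ layers, $h(\pi^j(x))$ is public for all $x$ and all $|j|\le t$.

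Suppose $z_0,\dots,z_{t^2}$ are public after $t$ layers. Then so is $c=h(z_{t^2+t})$. In layer $t+1$, every $x$ with $h(\pi^j(x))=c$ for some $|j|\le t$ writes the long entry $(x,\pi(x))$. These tokens include $z_{t^2},\dots,z_{t^2+2t}$, so the chain becomes public up to $z_{(t+1)^2}$.

There are at most $L^2\lceil n/R\rceil=O(n/\log n)$ long entries in all, so the cache is $O(Ln\lambda)$. With $h(x)=x\bmod R$, the backward entries also reveal the parity of $z_k$ for $k\le L^2+L$. By the simulation in Section~\ref{sec:finish}, both thresholds in Theorem~\ref{thm:cc} are therefore exact for every fixed $r$.

\subsubsection*{Sparse marks}

To save the factor $L$, we propagate colors only from a sparse set with no long gaps.

\begin{lemma}[Marks]\label{lem:marks}
For $1\le w\le k$, in $w$ layers and with $n$ short entries the tokens can choose a random set of \emph{marks} with two properties. Among any $w$ consecutive positions on an orbit there is a mark. A vertex on a cycle of length $\ell$ is marked with probability at most $4/w+2/\ell$.
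\end{lemma}

\begin{proof}
Give the tokens independent numbers $\rho(x)\in[w]$ with $\Pr[\rho(x)\ge j]=2/(j+1)$. Token $x$ \emph{fires} once, by writing an entry. It does so in layer $w+1-\rho(x)$ or in the layer after $\pi(x)$ fires, whichever is earlier. It is marked if $\pi(x)$ did not fire in an earlier layer, and its entry records this. An unmarked $x$ fires exactly one layer after $\pi(x)$. All tokens fire in layers $1,\dots,w$, so the first property holds.

If $x$ is marked, then $\rho(\pi^d(x))<\rho(x)+d$ for all $d\ge1$. Given $\rho(x)=j$, this has probability at most
\[
\prod_{i=j+1}^{a}\frac{i-1}{i+1}=\frac{j(j+1)}{a(a+1)},\qquad a=\min\{w,\ j+\ell-1\}.
\]
For $j<w$ we have $\Pr[\rho(x)=j]=2/((j+1)(j+2))$. So $x$ is marked with probability at most
\[
\frac2{w+1}+\sum_{j=1}^{w-1}\left(\frac2{w(w+1)}+\frac2{(j+\ell-1)(j+\ell)}\right)\le\frac4w+\frac2\ell.\qedhere
\]
\end{proof}

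\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Let $\gamma=1-k/L^2$. If $\gamma L<4$, the construction for $L^2$ pointers suffices. Otherwise put $w=\lfloor\gamma L/4\rfloor$ and compute marks. Compose $h$ with a uniformly random permutation of $[n]$. With probability at least $1-8k^2/R\ge0.9$, it is injective on $\{z_0,\dots,z_{3k}\}$.

In the remaining $L'=L-w$ layers, propagate colors as before, but only those of marks. A token does not pass on a received color equal to its own. A mark on a cycle of length $\ell$ then causes at most $2\min\{L,\ell\}$ entries. By Lemma~\ref{lem:marks}, the expected number of short entries is $O(nL/w)=O(n/\gamma)$.

Suppose that after $t$ of these layers the chain is public up to $z_p$, with $p<k$. In the next layer, $z_p$ writes its pointer. If $z_p$ has written a backward entry, let $c$ be the color of the latest one. Every token whose own color is $c$, or which has received $c$, also writes its pointer. As before, there are $O(n/\log n)$ long entries.

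Every layer gains at least one step. So if the cycle of $z_0$ has length at most $L'$, the answer becomes known. Suppose the cycle is longer and $h$ is injective as above. Then no color that we need is dropped. For $t\ge w$, the color $c$ comes from a mark $z_{p+j}$ with $t-w<j\le t$. The tokens $z_p,\dots,z_{p+j+t}$ all write their pointers, gaining $j+t+1$ steps. Thus for every $t\ge0$ the gain is at least $2t+1-2w$, and these bounds sum to
\[
L'^2-2wL'\ge L^2-4wL\ge k .
\]
By Markov's inequality, the cache is $O(n\lambda/\gamma)$ with probability at least $0.9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Let $w=\lceil\sqrt{k\log_2k}\rceil$. We use only single lookups. Token $0$ can take one step in two layers, by posting a vertex and reading that vertex's reply. It first takes $w$ steps in this way. If it returns to $z_0$, it reduces $k$ modulo the cycle length and finishes in at most $w$ more steps.

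Otherwise compute marks. A mark includes its color and the distance $0$ in its firing entry. An unmarked $x$ copies the color from the entry of $\pi(x)$ and adds one to the distance. Each $x$ thus learns the color $c(x)$ of the first mark at or after $x$, and its distance $d(x)<w$ to that mark.

Let $z$ be the current vertex. In one \emph{phase}, token $0$ posts $z$, and $z$ posts $c(z)$. The at most $w\lceil n/R\rceil$ tokens with $c(x)=c(z)$ then run $\lceil\log_2w\rceil$ layers of pointer doubling. Marks point to themselves and the others point to $\pi(x)$, so this set of tokens is closed under the pointers. Now $z$ posts its mark and $d(z)$, and the mark posts its pointer. Token $0$ has advanced $d(z)+1$ steps, past one mark. When fewer than $w$ steps remain, it takes them singly.

The cycle is longer than $w$, so the expected number of $i<k$ with $z_i$ marked is at most $6k/w$. Hence $\lceil60k/w\rceil$ phases suffice with probability $0.9$. The depth is $L=O(w+(k/w)\log w)=O(\sqrt{k\log k})$. There are $n$ short entries and $O(Lwn/R)=O(n/\log n)$ long ones.
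\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(c)]
Let $w=\lceil\sqrt k\rceil$ and $\sigma=\lceil k\log n\rceil$. Sample $\sigma$ independent uniform vertices. Let $h$ be an independent uniformly random coloring with $R'=100(\sigma(w+1)+w)^2$ colors. In the first $w$ layers, write all backward entries and publicly follow each sample for $w$ steps. Let $\mathcal S$ be the set of visited vertices. With probability at least $0.99$, $h$ is injective on the union of $\mathcal S$ and the \emph{targets} $z_w,z_{2w},\dots,z_{\lfloor k/w\rfloor w}$.

On this event we reach each target $y$ from the previous one in at most one layer. The color $h(y)$ is known from the backward entries. If it occurs in $\mathcal S$, it identifies $y$. Otherwise every $x$ with $h(\pi^i(x))=h(y)$ for some $1\le i\le w$ writes its pointer, which reveals the path to $y$.

Let $a_i=|\{x:\pi^i(x)=y\}|$. If $y\notin\mathcal S$, no sample lies in this set. So the expected number of pointers written for $y$, on the injectivity event, is at most
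\[
\sum_{i=1}^w\bigl(a_i(1-a_i/n)^\sigma+n/R'\bigr)\le2wn/\sigma .
\]
Over all targets this is $O(n/\log n)$, and Markov's inequality applies. The remaining steps, fewer than $w$, are taken singly. The depth is at most $3w$, and there are $wn$ short entries.
\end{proof}

\section{Architecture Comparison}

\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
Architecture & Total cache & Depth lower bound & Depth upper bound\\
\midrule
Constant width & uncompressed & --- & $O(\log k)$\\
Unrestricted width & $C$ & $(1-o(1))\sqrt k$ & $(1+o(1))\sqrt k$\\
Constant width, one head & $C$ & $(1-o(1))\sqrt k$ & $O(\sqrt{k\log k})$\\
\bottomrule
\end{tabular}
\caption{Depth for $\PC_{n,k}$ as $k\to\infty$, where $C=\omega(n\log(k\log n))$ and $C=o(n\log n)$. The first row is pointer doubling \citep{Sanford2024}. The other rows follow from Theorems~\ref{thm:lower} and~\ref{thm:upper}.}
\end{table}

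In this range of budgets, compression raises the depth from logarithmic to polynomial in $k$. Extra width recovers at most a factor $O(\sqrt{\log k})$.

\section{Related Work}

\paragraph{Pointer chasing.}
The problem goes back to \citet{PS1984}. For constant $k$, losing one round leads to iterated-logarithm factors \citep{DJS1998,PRV2001}. \citet{Fischer2025} treat unlimited interaction. \citet{Zhang2026} proves an $\Omega(n\log n)$ bound for a different problem, an inner product of two vectors that each pass through $r$ permutations. That result is related in spirit to Lemma~\ref{lem:mix}. There the protocol must follow all coordinates, whereas here it may concentrate on one chain.

\paragraph{Techniques.}
Rule (R1) is a one-coordinate form of density restoration \citep{GPW2017}, which \citet{Mao2025} applied to pointer chasing. Rule (R2) follows the idea of correlation rounding \citep{BRS2011}. The net in Lemma~\ref{lem:mix} is Maurey's sampling argument. Alternating between the two players' views goes back to \citet{NW1993}, and the random firing times in Lemma~\ref{lem:marks} are inspired by \citet{MPX2013}.

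\paragraph{Transformers and KV compression.}
\citet{Sanford2024} and \citet{Zubic2026} use pointer-chasing bounds against recurrent and other restricted architectures. Those bounds lose powers of $k$ and do not distinguish depth $\sqrt k$ from depth $k$. \citet{HarisOnak2025} and \citet{Haverbeck2026} study how well a small cache can approximate attention itself.

\section{Discussion}

\paragraph{What the square law means.}
Partial information about the pointers is useful, but its range grows by only two hops per layer. Lemma~\ref{lem:mix} gives the reason. The first and last steps of a stretch are blurred, so they can test its interior in few ways, and one player already knew all these tests a round earlier. Pointer doubling avoids this limit by communicating the pointers in full.

\paragraph{Limitations and scope.}
We charge for what passes between tokens, and not for their private states. The constructions use bidirectional attention, unrestricted MLPs and colors designed for the task. We make no claim that training, or rounding an existing model, finds them. The leading constant in the depth is attained at polynomial width. The exponent $1/100$ has not been optimized.

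\paragraph{Open problems.}
\begin{enumerate}[itemsep=2pt,topsep=2pt]
\item Is a cache of $\Omega(n\log k)$ bits necessary whenever $L\le k/2$? For $k\ge\log n$, this would make Theorem~\ref{thm:upper}(a) optimal throughout $2\sqrt k\le L\le k/2$.
\item Can constant width achieve depth $O(\sqrt k)$ with cache $O(n\log(k\log n))$?
\item For arbitrary maps and fixed $k$, our results place the threshold depth at $\Theta(\sqrt k)$. What is its exact value?
\end{enumerate}

\begin{thebibliography}{99}\small

\bibitem[Barak et~al.(2011)]{BRS2011}
B.~Barak, P.~Raghavendra, and D.~Steurer. Rounding semidefinite programming hierarchies via global correlation. In \emph{FOCS}, 2011.

\bibitem[Damm et~al.(1998)]{DJS1998}
C.~Damm, S.~Jukna, and J.~Sgall. Some bounds on multiparty communication complexity of pointer jumping. \emph{Computational Complexity}, 7:109--127, 1998.

\bibitem[Fischer et~al.(2025)]{Fischer2025}
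O.~Fischer, R.~Oshman, A.~Ros\'en, and T.~Roth. Pointer chasing with unlimited interaction. arXiv:2508.19158, 2025.

\bibitem[G\"o\"os et~al.(2017)]{GPW2017}
M.~G\"o\"os, T.~Pitassi, and T.~Watson. Query-to-communication lifting for BPP. In \emph{FOCS}, 2017.

\bibitem[Haris and Onak(2025)]{HarisOnak2025}
T.~Haris and K.~Onak. Compression barriers for autoregressive Transformers. In \emph{COLT}, 2025.

\bibitem[Haverbeck et~al.(2026)]{Haverbeck2026}
L.~Haverbeck, C.~Amo Alonso, A.~F. Posada-Moreno, S.~Trimpe, and M.~Pavone. The risk of KV cache compression. arXiv:2607.01520, 2026.

\bibitem[Liu et~al.(2024)]{KIVI}
Z.~Liu et~al. KIVI: A tuning-free asymmetric 2bit quantization for KV cache. In \emph{ICML}, 2024.

\bibitem[Mao et~al.(2025)]{Mao2025}
X.~Mao, G.~Yang, and J.~Zhang. Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing. In \emph{ITCS}, 2025.

\bibitem[Miller et~al.(2013)]{MPX2013}
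G.~L. Miller, R.~Peng, and S.~C. Xu. Parallel graph decompositions using random shifts. In \emph{SPAA}, 2013.

\bibitem[Nisan and Wigderson(1993)]{NW1993}
N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM Journal on Computing}, 22(1):211--219, 1993.

\bibitem[Papadimitriou and Sipser(1984)]{PS1984}
C.~H. Papadimitriou and M.~Sipser. Communication complexity. \emph{Journal of Computer and System Sciences}, 28(2):260--269, 1984.

\bibitem[Ponzio et~al.(2001)]{PRV2001}
S.~J. Ponzio, J.~Radhakrishnan, and S.~Venkatesh. The communication complexity of pointer chasing. \emph{Journal of Computer and System Sciences}, 62(2):323--355, 2001.

\bibitem[Radhakrishnan et~al.(2026)]{RRV2026}
J.~Radhakrishnan, C.~Reddy, and R.~Venkat. Optimal two-round communication lower bound for graph connectivity via pointer chasing. In \emph{ITCS}, 2026.

\bibitem[Sanford et~al.(2024)]{Sanford2024}
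C.~Sanford, D.~Hsu, and M.~Telgarsky. Transformers, parallel computation, and logarithmic depth. In \emph{ICML}, 2024.

\bibitem[Wang(2026)]{Wang2026}
X.~Wang. How much cache does reasoning need? Depth--cache tradeoffs in KV-compressed Transformers. arXiv:2604.17935, 2026.

\bibitem[Yehudayoff(2020)]{Yehu2020}
A.~Yehudayoff. Pointer chasing via triangular discrimination. \emph{Combinatorics, Probability and Computing}, 29(4):485--494, 2020.

\bibitem[Zhang et~al.(2023)]{H2O}
Zhenyu Zhang et~al. H$_2$O: Heavy-hitter oracle for efficient generative inference of large language models. In \emph{NeurIPS}, 2023.

\bibitem[Zhang(2026)]{Zhang2026}
Zhijun Zhang. Settling nondeterministic communication complexity of graph connectivity. arXiv:2610.32346, 2026.

\bibitem[Zubi\'c et~al.(2026)]{Zubic2026}
N.~Zubi\'c, Q.~Li, Y.~Wang, and D.~Scaramuzza. On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501, 2026.

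\end{thebibliography}
\end{document}
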